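\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Pretrain-DPFL Revisited: A Short Convergence Proof\\ and the Exact Range of the Original Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Federated Learning (DPFL) can adapt a pre-trained model by head-tuning (HT), by full-tuning (FT), or by HT followed by FT. The main theorem of Pretrain-DPFL (Jin et al., arXiv:2408.09478) bounds the average squared gradient of these strategies for $L$-smooth losses and every learning rate $\eta<1/(2L)$. We show that this theorem is false as stated, so it has no proof at full strength. We prove a corrected bound for every $\eta<2/L$ by summing one descent inequality, for Laplace and Gaussian noise at once. Comparing coefficients then gives the original bound, with its original constants, under three explicit conditions, and two counterexamples show that each condition is necessary. For clients of equal size, the original bound always holds when $1/4\le\eta L<1/2$, and it has a counterexample at every smaller value of $\eta L$.
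\end{abstract}

\section{Introduction}
In Differentially Private Federated Learning (DPFL), clients train a shared model \cite{mcmahan} and protect their data by adding Laplace \cite{dwork} or Gaussian \cite{abadi} noise to their gradients. Starting from a pre-trained model limits the resulting loss of accuracy \cite{de}. One must then choose between head-tuning (HT), which perturbs few parameters but freezes the features, and full-tuning (FT), which trains and perturbs everything. Ke et al.\ \cite{ke} studied HT followed by FT in centralized learning. Jin et al.\ \cite{jin} call this unified-tuning (UT) and state a convergence bound for it in DPFL, on which their Pretrain-DPFL framework bases its choice of strategy.

The only earlier argument we know for that bound is the sketch in \cite{jin}. It introduces a noise-free trajectory, bounds its distance to the HT and FT iterates in two lemmas, and applies a perturbed descent inequality along it. However, both lemmas are false, and so is the bound on part of its stated range.

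We work with the actual iterates instead. The technique is not new: it is the descent argument of Ghadimi and Lan \cite[Theorem 2.1]{gl}, and without HT rounds our bound is essentially their inequality (2.11). Mohtashami et al.\ \cite{mjs} analyze masked gradients, and Sha et al.\ \cite[Theorem F.1]{sha} give a one-step inequality for private updates of selected layers. Ajalloeian and Stich \cite{as} show that biased gradients leave an error floor, which is the effect behind our first counterexample. Huber losses, which we use in both counterexamples, are standard worst cases for gradient descent \cite{dt}.

We obtain three results. \emph{Firstly}, we prove a corrected bound with no auxiliary trajectory, distance lemma, or heterogeneity assumption (Theorem~\ref{thm:main}). \emph{Secondly}, we deduce the bound of \cite{jin}, unchanged, under three conditions (Theorem~\ref{thm:range}). \emph{Lastly}, we show that it has a counterexample whenever one of these conditions fails, and that no constant factor repairs it (Section~\ref{sec:ex}). Thus we do not prove the full statement of \cite{jin}, but the cases we omit are false.

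\section{Preliminaries}
\subsection{Differential Privacy Mechanisms}
There are $N$ clients. Client $i$ has $d_i$ samples, a local loss $F_i$, and privacy parameters $(\epsilon_i,\delta_i)$. Put
\[
d=\sum_i d_i,\qquad q_i=\frac{d_i}{d},\qquad \rho=\sum_i q_i^2,\qquad F=\sum_i q_iF_i .
\]
Clients of equal size have $\rho=1/N$. Training lasts $T$ rounds, and $\|\cdot\|$ is the Euclidean norm.

In each round, each client adds fresh independent centered noise to every trainable coordinate, calibrated as in \cite{jin}. Under the \emph{Laplace mechanism}, gradients are assumed $l_1$-bounded by $\xi_1$, and the noise has scale $2T\xi_1/(d_i\epsilon_i)$. Under the \emph{Gaussian mechanism}, gradients are assumed $l_2$-bounded by $\xi_2$, and the noise has variance $c_2^2\xi_2^2T\log(1/\delta_i)/(d_i\epsilon_i)^2$ for a constant $c_2$. After averaging with the weights $q_i$, the variance per coordinate is, respectively,
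\begin{equation}\label{eq:s}
s^2=\frac{8T^2\xi_1^2}{d^2}\sum_{i=1}^N\frac1{\epsilon_i^2}
\qquad\text{or}\qquad
s^2=\frac{c_2^2T\xi_2^2}{d^2}\sum_{i=1}^N\frac{1}{\epsilon_i^2}\log\frac1{\delta_i}.
\end{equation}
We study convergence only and do not use the privacy guarantees.

\subsection{Fine-tuning Strategies in DPFL}
A model $\theta\in\mathbb{R}^{p+n}$ has $p\ge1$ feature coordinates followed by $n\ge1$ head coordinates.

\begin{definition}
\textbf{HT, FT and UT:} Fix $0\le T_1\le T$. Let $P_t$ be the projection onto the head coordinates for $t<T_1$ (HT rounds) and the identity for $t\ge T_1$ (FT rounds). The iterates are
\[
\theta_{t+1}=\theta_t-\eta\,(P_t\mathbf g_t+\mathbf w_t),\qquad \mathbf g_t=\sum_i q_i\mathbf g_t^i,\qquad 0\le t<T .
\]
\end{definition}

Here, $\mathbf g_t^i$ is the minibatch gradient of client $i$ at $\theta_t$, and $\mathbf w_t$ is the averaged noise. The cases $T_1=T$, $T_1=0$ and $0<T_1<T$ are HT, FT and UT, and \cite{jin} applies its bound to all three.\footnote{We count rounds as in Definition 4 of \cite{jin}. Its Algorithm 1 tests $t\le T_1$, which adds one HT round. Our first counterexample works under either convention.} We adopt the usual conventions left implicit there. Given the past, the $\mathbf g_t^i$ have means $\nabla F_i(\theta_t)$ and are independent of one another and of $\mathbf w_t$. Also, $F^*=\inf F$ and $\Delta=\E F(\theta_0)-F^*$ are finite.

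\section{Convergence of Pretrain-DPFL}
\subsection{The Original Bound}
The hypotheses of \cite{jin} are the following.

\begin{assumption}\label{as:smooth}
$L$-smoothness: $F_i(\theta')\le F_i(\theta)+\langle\nabla F_i(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$ for all $i,\theta,\theta'$.
\end{assumption}

\begin{assumption}\label{as:moment}
Moment bounds: There are constants $G_j\ge\Lambda_j>0$ such that, in expectation over the minibatch, $\E\|\mathbf g_t^i-\nabla F_i(\theta_t)\|^2\le\Lambda_j^2$ and $\E\|\mathbf g_t^i\|^2\le G_j^2$, with $j=1$ in HT rounds and $j=2$ in FT rounds.
\end{assumption}

Let $\Gamma$ be an upper bound on $\E\|\nabla F_i(\theta)-\nabla F(\theta)\|^2$, and let
\[
S=\sum_{t=0}^{T}\E\|\nabla F(\theta_t)\|^2 .
\]
For $\eta=\beta/\sqrt T$ with $0<\beta<\sqrt T/(2L)$, the claim of \cite{jin} is that $S/T\le C_0+C_1T_1+C_2(T-T_1)$, where
\begin{align*}
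C_0&=\frac{4\Delta}{\beta\sqrt T}+\frac{8\beta^2L^2}{T}\,ns^2,\\
C_1&=\frac{4\beta L}{T^{3/2}}\Big(\frac{\Lambda_1^2}{N}+2\Gamma\Big)+\frac{16\beta^2L^2}{T^2}(G_1^2+G_2^2),\\
C_2&=\frac{4\beta L}{T^{3/2}}\Big(\frac{\Lambda_2^2}{N}+2\Gamma\Big)+\frac{8\beta^2L^2}{T^2}\,ps^2 .
\end{align*}
The two values of $s^2$ in \eqref{eq:s} give exactly its Theorem 2 (Laplace) and Theorem 3 (Gaussian). Write
\[
a=\eta L,\qquad W=\big(nT+p(T-T_1)\big)s^2,\qquad M=T_1\Lambda_1^2+(T-T_1)\Lambda_2^2 ,
\]
so that $W$ totals the privacy noise and $M$ the sampling noise. Multiplied by $T$, the claim says that for $0<a<1/2$,
\begin{equation}\label{eq:claim}
S\le B:=\frac{4\Delta}{\eta}+16a^2(G_1^2+G_2^2)\,T_1+8a^2\,W+\frac{4a}{N}\,M+8a\Gamma T .
\end{equation}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Corrected Bound: Suppose that $0<a<2$, and put $\kappa=a/(2-a)$. Under Assumptions \ref{as:smooth} and \ref{as:moment}, both mechanisms satisfy
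\begin{equation}\label{eq:main}
S\le\frac{2\Delta}{(2-a)\eta}+G_1^2\,T_1+\kappa\,W+\kappa\rho\,M .
\end{equation}
\end{theorem}

\begin{proof}
Write the update as $\theta_{t+1}=\theta_t-\eta(\mathbf u_t+\mathbf e_t)$, where
\[
\mathbf u_t=P_t\nabla F(\theta_t),\qquad \mathbf e_t=P_t\big(\mathbf g_t-\nabla F(\theta_t)\big)+\mathbf w_t .
\]
To cover the last term of $S$, define $\theta_{T+1}$ by the same update with $\mathbf u_T=\nabla F(\theta_T)$ and $\mathbf e_T=0$. Given the past, $\mathbf e_t$ has mean zero. Variances of independent terms add, so $\sum_t\E\|\mathbf e_t\|^2\le W+\rho M$.

The average $F$ inherits Assumption~\ref{as:smooth}, and $\langle\nabla F(\theta_t),\mathbf u_t\rangle=\|\mathbf u_t\|^2$. Hence
\[
\E F(\theta_{t+1})\le \E F(\theta_t)-\eta\,\E\|\mathbf u_t\|^2+\frac{\eta a}{2}\big(\E\|\mathbf u_t\|^2+\E\|\mathbf e_t\|^2\big).
\]
Sum over $0\le t\le T$, use $F(\theta_{T+1})\ge F^*$, and divide by $\eta(1-a/2)$:
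\[
\sum_{t=0}^T\E\|\mathbf u_t\|^2\le\frac{2\Delta}{(2-a)\eta}+\kappa(W+\rho M).
\]
Finally, $\|\nabla F(\theta_t)\|^2-\|\mathbf u_t\|^2$ is zero for $t\ge T_1$. For $t<T_1$ it is at most $\|\nabla F(\theta_t)\|^2\le G_1^2$, by Jensen's inequality and Assumption~\ref{as:moment}.
\end{proof}

\begin{theorem}\label{thm:range}
Exact Range of the Original Bound: Fix either mechanism, its privacy parameters, the dimensions $p,n$, positive rational weights $q_1,\dots,q_N$, and numbers $0<a<1/2$ and $r>0$. Then \eqref{eq:claim} holds for every instance satisfying Assumptions \ref{as:smooth} and \ref{as:moment} with $\eta L=a$ and $G_2=rG_1$ if and only if
\[
\text{(i) }\ 16a^2(1+r^2)\ge1,\qquad
\text{(ii) }\ 8a(2-a)\ge1,\qquad
\text{(iii) }\ N\rho\le4(2-a).
\]
\end{theorem}

\begin{proof}[Proof of sufficiency]
The conditions say that $G_1^2\le16a^2(G_1^2+G_2^2)$, $\kappa\le8a^2$ and $\kappa\rho\le4a/N$. Since also $2/(2-a)\le4$ and $\Gamma\ge0$, \eqref{eq:main} implies \eqref{eq:claim} term by term.
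\end{proof}

Necessity is proved in Section~\ref{sec:ex}. We record two consequences.

(1) For clients of equal size, (iii) always holds. Condition (ii) means $a\ge1-\sqrt{14}/4\approx0.065$, and (i) holds for all $r>0$ exactly when $a\ge1/4$. So the original bound holds without further conditions precisely for $\sqrt T/(4L)\le\beta<\sqrt T/(2L)$. If $G_1=G_2$, the threshold $1/4$ becomes $1/\sqrt{32}$.

(2) With the constants held fixed, \eqref{eq:main} is affine in $T_1$, so it is minimized by HT or FT, as in \cite{jin}. The criterion changes, however. For $\Lambda_1=\Lambda_2$, \eqref{eq:claim} favors HT when $ps^2>2(G_1^2+G_2^2)$. The corrected bound favors HT when $ps^2>(2/a-1)G_1^2$, which depends on the learning rate. This compares upper bounds and need not identify the more accurate model.

\section{Counterexamples}\label{sec:ex}
\subsection{Setup}
Let $H$ be the Huber function: $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. It is convex and $1$-smooth, with minimum $0$ and $|H'|\le1$. We write $\theta^{(k)}$ for the $k$-th coordinate of $\theta$. In both examples $F_i=F$ for all $i$ and $L=1$, so $\Gamma=0$ and $\eta=a$. All sample gradients obey the bounds $\xi_1,\xi_2$ everywhere, so clipping would change nothing. With the other parameters fixed, $s$ is proportional to $1/d$ by \eqref{eq:s}.

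\subsection{Results}
\emph{Effect of frozen features: necessity of (i).}
Give every sample the loss $H(\theta^{(1)})$, and start at $\theta_0=(1,0,\dots,0)$, so that $\Delta=1/2$. Take $\xi_1=\xi_2=G_1=1$, $G_2=r$ and $\Lambda_1=\Lambda_2=\lambda$ with $0<\lambda\le\min(1,r)$. Assumption~\ref{as:moment} holds for every $T_1$ if $r\ge1$. It holds for every $r>0$ if $T_1=T$, as there is then no FT round.

HT never moves the feature coordinate $\theta^{(1)}$, so $\|\nabla F(\theta_t)\|=1$ for all $t\le T_1$. Therefore
\begin{equation}\label{eq:ex1}
S\ge T_1+1,\qquad B\le\frac2a+16a^2(1+r^2)T_1+8a^2(p+n)s^2T+\frac{4a\lambda^2T}{N}.
\end{equation}
If (i) fails, choose $T_1=T$ so large that $2/a+16a^2(1+r^2)T<T$. Then $B<S$ for small $\lambda$ and large $d$.

A concrete UT instance uses sizes from the experiments of \cite{jin}: $T=128$, $T_1=96$, $N=10$, $p=543{,}808$, $n=1{,}290$, and Laplace noise with $\epsilon_i=50$. Take $d_i=5{,}000$, $a=1/16$ and $r=\lambda=1$. Then $s^2<2.1\cdot10^{-7}$, and \eqref{eq:ex1} gives
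\[
B<32+12+0.5+3.2<48,\qquad\text{whereas}\qquad S\ge97 .
\]

\emph{Effect of accumulated noise: necessity of (ii) and (iii).}
Let $D=p+n$, $F(\theta)=\sum_{k=1}^DH(\theta^{(k)})$, $\theta_0=0$ and $T_1=0$, so that $\Delta=0$. Half of each client's samples have loss $F(\theta)+\lambda\theta^{(1)}$, and the other half have loss $F(\theta)-\lambda\theta^{(1)}$, where $0<\lambda\le1$. A minibatch is one uniformly drawn sample. We may take $\Lambda_1=\Lambda_2=\lambda$, $\xi_1=\xi_2=D+1$, and any $G_1,G_2\ge D+1$ with $G_2=rG_1$.

Fix $T$ and $c>0$, set $\lambda=cs$, and let $d\to\infty$ through values for which every $d_i=q_id$ is an even integer. The update is $\theta_{t+1}=\theta_t-a(\nabla F(\theta_t)+s\zeta_t)$, where the vectors $\zeta_t=\mathbf e_t/s$ are independent and centered. Their common law does not depend on $d$, and $\E\|\zeta_t\|^2=D+\rho c^2$. The linear recursion $z_0=0$, $z_{t+1}=(1-a)z_t-a\zeta_t$ has the familiar variance
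\[
\E\|z_t\|^2=(D+\rho c^2)\,a^2\sum_{k=0}^{t-1}(1-a)^{2k}=(D+\rho c^2)\,\kappa\,\big(1-(1-a)^{2t}\big).
\]
On the event that $s\|\zeta_t\|_\infty\le1$ for all $t<T$, induction gives $s\|z_t\|_\infty\le1$ and $\nabla F(\theta_t)=\theta_t=sz_t$ for all $t\le T$. These events increase to the whole space as $s\to0$. Monotone convergence and $\kappa\sum_{t\ge0}(1-a)^{2t}=(2-a)^{-2}\le1$ now give
\begin{equation}\label{eq:ex2}
\liminf_{d\to\infty}\frac{S}{s^2}\ge\sum_{t=0}^T\E\|z_t\|^2\ge(D+\rho c^2)(\kappa T-1).
\end{equation}
On the other hand, $B/s^2=(8a^2D+4ac^2/N)\,T$. If (ii) fails, then $\kappa>8a^2$, and we choose $c$ small. If (iii) fails, then $\kappa\rho>4a/N$, and we choose $c$ large. In either case $\kappa(D+\rho c^2)>8a^2D+4ac^2/N$. Taking $T$ large and then $d$ large gives $S>B$, which completes the proof of Theorem~\ref{thm:range}.\qed

\medskip
\emph{Effect of the number of rounds.}
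Fix $\beta$, so that $a=\beta/\sqrt T$. In the first example with $r=1$ and $T_1=T$, the ratio $S/B$ tends to $(T+1)/(2\sqrt T/\beta+32\beta^2)$ as $\lambda\to0$ and $d\to\infty$. In the second, the lower bound on $S/B$ from \eqref{eq:ex2} tends to $(\kappa T-1)/(8\beta^2)$ as $c\to0$, and $\kappa T\ge\beta\sqrt T/2$. Both limits grow like $\sqrt T$, so no constant factor repairs \eqref{eq:claim}. Measuring only the trainable part of the gradient does not repair it either, because the second example has no HT round.

\emph{Sharpness of the corrected bound.}
Fix $a<1/2$. In the first example with $T_1=T$, the right side of \eqref{eq:main} tends to $T+1/(a(2-a))$ as $\lambda\to0$ and $d\to\infty$, while $S=T+1$. In the second, it equals $(D+\rho c^2)\kappa Ts^2$, which matches \eqref{eq:ex2} as $T\to\infty$. Hence none of the coefficients of $T_1$, $W$ and $M$ in \eqref{eq:main} can be lowered.

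\emph{Source of the error.}
Let $v_t$ be the noise-free FT iterate. Lemmas 1 and 2 of \cite{jin} bound $\E\|v_t-\theta_t\|^2$ by $2\eta^2[2(G_1^2+G_2^2)+ns^2]$ under HT and by $\eta^2(p+n)s^2$ under FT, for every $t$. These bounds account for only one round of perturbation. For a constant loss, $v_t=\theta_0$ and $G_1,G_2$ may be arbitrarily small, while the true values are $t\eta^2ns^2$ and $t\eta^2(p+n)s^2$.

\textbf{Takeaways.} In the worst case, (1) each HT round adds $G_1^2$ to $S$, however small the learning rate, and (2) privacy noise enters with a coefficient of order $\eta L$, rather than the stated $(\eta L)^2$.

\section{Conclusion and Future Work}
One descent inequality gives a convergence bound for HT, FT and UT under both privacy mechanisms. It implies the main theorem of \cite{jin} under conditions (i)--(iii), and that theorem has a counterexample whenever one of them fails. These findings concern the analysis and do not contradict the accuracies measured in \cite{jin}. It remains to be tested whether the corrected criterion predicts the better strategy in practice.

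\end{document}
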